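# How Close Can a Weighted AUC Get to Cost? Exact Approximation Ratios in ROC Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted versions of the area under the ROC curve (WAUC) are meant to make AUC reflect a distribution of misclassification costs. We determine how well this can be done. We allow every fixed nonnegative weight on ROC space and compare the weighted area above the curve with the expected cost at the cost-optimal thresholds. For every cost distribution and class prior, the best multiplicative approximation factor is exactly $2$. For calibrated models and a log-concave distribution of the cost $c$, it is exactly $1+\mathbb E\sqrt{c(1-c)}/\sqrt{\mathbb Ec\,\mathbb E(1-c)}$. Under the same assumptions we also find the exact price of selecting a model by WAUC. For uniform costs, which correspond to the Brier score, the last two constants are $1+\pi/4$ and $\pi/2$. All upper bounds come from explicit weights. In contrast, the usual weights, which depend only on the false positive rate, achieve no constant factor.

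## 1 Introduction

A scoring function $s$ is often chosen before the price of its mistakes is known. Once the cost $c$ is revealed, the user picks the best threshold. With class priors $\pi_+,\pi_-$ and cost distribution $\mathcal D_c$, the expected cost is

$$L(s)=\mathbb E_{c\sim\mathcal D_c}\min_\tau\big[(1-c)\pi_-\mathrm{FPR}_s(\tau)+c\,\pi_+\mathrm{FNR}_s(\tau)\big],\tag{1}$$

where FPR and FNR are the false positive and false negative rates. Up to normalization, this is Hand's H-measure [8].

Hand showed that reading AUC as such an average requires a cost distribution that changes with the model. Partial AUC (PAUC) and WAUC [11, 14, 15] emphasize the relevant part of the curve through a weight fixed in advance. Shao et al. [20] argue that these weights do not capture realistic cost distributions. They replace them by a bilevel problem, whose inner level recomputes the cost-optimal thresholds of the current model. Neither argument measures how much is lost by fixing the weight. This leads to our question:

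> *Given the cost distribution, how closely can the best fixed weighting of ROC space follow the expected cost of every model?*

We consider two requirements:

**Goal 1 (evaluation):** The WAUC loss approximates the value of $L$.

**Goal 2 (selection):** In any collection of models, the one with the best WAUC has nearly the smallest $L$.

Table 1: Cost of the selected model when the best available model has cost $\epsilon$.

| Weight | Models and costs | Worst-case cost |
|---|---|---|
| Any weight on FPR (AUC, PAUC, WAUC) | calibrated, any costs | $\Omega(\sqrt\epsilon)$ for arbitrarily small $\epsilon$ |
| Thm. 5.1 | arbitrary, any costs | at most $2\epsilon$ |
| Thm. 5.3 | calibrated, uniform costs | arbitrarily close to $\frac\pi2\epsilon$, optimal factor |

Our contributions are as follows:

- We prove that the optimal factor for Goal 1 is $2$, whatever the cost distribution. Spreading out the costs never lowers it.
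- For calibrated models, we prove a universal lower bound of $\pi/2$ for Goal 1 and find the exact factor for every log-concave cost density.
- For calibrated models and every log-concave cost density, we find the exact factor for Goal 2. It is attained by a geometric mean of error rates, which is a limit of WAUC criteria.

## 2 Observation and Motivation

Existing weights are placed on the threshold or on the FPR. Both choices have a limitation.

**(1) Threshold weights depend on the score scale.** The population objective of [20] is $\mathbb E_c[\mathrm{TPR}_s(\tau^*(c))\,\mathrm{FPR}'_s(\tau^*(c))]$, where $\tau^*(c)$ is the optimal threshold and $\mathrm{FPR}'_s$ denotes the density of the negative scores. Replacing $s$ by $s/2$ doubles this objective, although the ROC curve and $L$ are unchanged.

**(2) FPR weights can select a much worse model.**

**Proposition 2.1.** *Fix $\mathcal D_c$, the priors, and a finite weight that depends only on FPR. There is $\kappa_0>0$ with the following property. For arbitrarily small $\epsilon$, there are calibrated models $s,s'$ such that $s$ has WAUC at least that of $s'$, while $L(s')\le\epsilon$ and $L(s)\ge\kappa_0\sqrt\epsilon$.*

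The proof is in Sec. B.2. These observations lead us to weights that depend on both error rates.

## 3 Preliminaries

**Notations.** Costs $c\in\{0,1\}$ contribute nothing to (1), so we assume $0<c<1$ almost surely. We also assume $\pi_\pm>0$. Put

$$a=\frac{1-c}{\mathbb E(1-c)},\qquad b=\frac{c}{\mathbb Ec},\qquad \bar x=\pi_-\mathbb E(1-c),\qquad \bar y=\pi_+\mathbb Ec .$$

In the coordinates $x=\bar x\,\mathrm{FPR}$ and $y=\bar y\,\mathrm{FNR}$, an operating point costs $ax+by$, and $\mathbb Ea=\mathbb Eb=1$. ROC space becomes $Q=[0,\bar x)\times[0,\bar y)$.

**Regions.** A *region* is a nonempty, relatively open, proper subset $K\subset\mathbb R_+^2$ such that $z\in K$ and $0\le z'\le z$ imply $z'\in K$. Write $S_K=\mathbb R_+^2\setminus K$. We call $K$ *concave* if $S_K$ is convex.

The region of a model consists of the points strictly better than its ROC curve, with ties interpolated linearly. Perfect models give the empty set and are omitted. Let $\mathcal K_{\rm all}$ be the family of regions contained in $Q$, and let $\mathcal K_{\rm cv}$ be its concave members.

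Every member of $\mathcal K_{\rm all}$ comes from a model: a monotone parametrization of its boundary defines the two score distributions. The family $\mathcal K_{\rm cv}$ corresponds to concave ROC curves, that is, to calibrated models. Any finitely many regions occur in a single learning problem, by using one feature for each score.

**Cost function.** Define

$$h_K(a,b)=\min_{(x,y)\in S_K}(ax+by),\qquad L(K)=\mathbb Eh_K(a,b),\qquad \rho_K(z)=\sup\{t>0:tz\in K\}.$$

For the region of a model, $L(K)$ equals (1). All three quantities increase with $K$ and are multiplied by $t$ when $K$ is replaced by $tK$.

**Definition 3.1 (WAUC loss).** A *weight* is a finite nonnegative Borel measure $\mu$ on $Q$. It may depend on $\mathcal D_c$ and the priors, but not on the model. The WAUC loss of $K$ is $\mu(K)$.

Normalized Lebesgue measure gives $1-\mathrm{AUC}$, and measures $w(dx)\,dy$ give the usual PAUC and WAUC. On a sample without ties, $\mu(K)$ charges each misordered positive–negative pair a price determined by the two within-class ranks.

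## 4 Problem Formulation

For $\mathcal K\in\{\mathcal K_{\rm all},\mathcal K_{\rm cv}\}$, the two goals become

$$\begin{aligned}
(OP0)\quad &\operatorname{Dist}(\mathcal K)=\inf\{\alpha:\ \exists\mu\ \ \forall K\in\mathcal K,\ \ L(K)\le\mu(K)\le\alpha L(K)\},\\
(OP1)\quad &\operatorname{Sel}(\mathcal K)=\inf_\mu\ \sup\{L(K)/L(K'):\ K,K'\in\mathcal K,\ \mu(K)\le\mu(K')\}.
\end{aligned}$$

Clearly $\operatorname{Sel}\le\operatorname{Dist}$. There are three difficulties.

**(1)** A lower bound must cover all measures, including singular ones and ones with no scaling regularity.

**(2)** Calibration excludes the worst curves, and the answer then depends on $\mathcal D_c$.

**(3)** Selection uses only the order of the losses, so lower bounds for (OP0) do not apply to it.

They are treated in Secs. 5.1, 5.2 and 5.3, respectively.

## 5 Methodology

### 5.1 The Optimal Weight for Arbitrary Models

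For a random direction $U\in(0,\infty)^2$, define the *ray weight*

$$\mu_U(A)=\mathbb E\int_0^\infty \mathbb I[tU\in A\cap Q]\,dt .$$

For $K\in\mathcal K_{\rm all}$ we have $\mu_U(K)=\mathbb E\rho_K(U)$.

**Theorem 5.1.** *For every cost distribution and all priors, $\operatorname{Dist}(\mathcal K_{\rm all})=2$. The value is attained by $\mu_U$ with $U=(\frac1{2a},\frac1{2b})$.*

This weight evaluates the model where its two cost-weighted errors are equal. The upper bound is the familiar comparison of a sum with a maximum. The new part is that no other weight does better, for any $\mathcal D_c$. The proof (Sec. B.3) writes the radial function $\rho$ of a hyperbolic region as a superposition of those of rectangles, whose total cost is only half as large.

### 5.2 The Optimal Weight for Calibrated Models

**Theorem 5.2.** *For every cost distribution,*

$$\max\{\pi/2,\ 1+\mathbb E\sqrt{ab}\}\le\operatorname{Dist}(\mathcal K_{\rm cv})\le2 .$$

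*If $c$ has a log-concave density, then*

$$\operatorname{Dist}(\mathcal K_{\rm cv})=1+\mathbb E\sqrt{ab},$$

*and the value is attained by $\mu_U$ with $U=\big(\frac1{a+\sqrt{ab}},\frac1{b+\sqrt{ab}}\big)$.*

Thus Hand's objection survives any reweighting of ROC space. Even on calibrated models, no weight agrees with any cost distribution to within a factor smaller than $\pi/2$. The proof is in Sec. B.4.

### 5.3 The Optimal Weight for Model Selection

For $0<\theta<1$, put

$$k_\theta=\Big(\frac a\theta\Big)^\theta\Big(\frac b{1-\theta}\Big)^{1-\theta},\qquad C(\theta)=\mathbb Ek_\theta,\qquad C^*=\sup_{0<\theta<1}C(\theta).$$

**Theorem 5.3.** *For every cost distribution, $C^*\le\operatorname{Sel}(\mathcal K_{\rm cv})\le\operatorname{Sel}(\mathcal K_{\rm all})\le2$. If $c$ has a log-concave density, then $C$ has a unique maximizer and*

$$\operatorname{Sel}(\mathcal K_{\rm cv})=C^* .$$

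*If the density is also symmetric about $1/2$, then $C^*=2\mathbb E\sqrt{ab}$.*

To describe the optimal criterion, let $\theta$ be the maximizer and write $\mathbb E_\theta[\,\cdot\,]=\mathbb E[k_\theta\,\cdot\,]/C(\theta)$. Set

$$\xi=\log\frac{(1-\theta)a}{\theta b},\qquad r_K(\xi)=\rho_K(1,e^\xi),\qquad G(K)=\exp\mathbb E_\theta\log r_K(\xi).\tag{2}$$

Here $r_K(\xi)$ is the rescaled FPR at the point of the curve where $y/x=e^\xi$. The main step is the following pair of inequalities.

**Proposition 5.4.** *If $c$ has a log-concave density, then $G(K)\le L(K)\le C^*G(K)$ for every bounded concave region $K$.*

For $0<p<1$, the functional $\mu_p(K)=\mathbb E_\theta r_K(\xi)^p$ is a WAUC loss, and $\mu_p^{1/p}/G\to1$ uniformly as $p\to0$. These weights approach the ratio $C^*$. The proofs are in Secs. B.5 and B.6.

*Remark 5.5.* Passing to the ROC convex hull does not change $L$. The upper bounds for calibrated models therefore hold for arbitrary models when the weight is applied to the hull.

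## 6 Examples

Table 2: Exact optimal factors. None depends on the class priors.

| Cost distribution | $\operatorname{Dist}(\mathcal K_{\rm all})$ | $\operatorname{Dist}(\mathcal K_{\rm cv})$ | $\operatorname{Sel}(\mathcal K_{\rm cv})$ |
|---|---|---|---|
| Uniform | $2$ | $1+\pi/4\approx1.785$ | $\pi/2\approx1.571$ |
| Beta$(2,2)$, as in [8] | $2$ | $1+9\pi/32\approx1.884$ | $9\pi/16\approx1.767$ |
| A single cost | $2$ | $2$ | $2$ |

The first two rows use $\mathbb E\sqrt{ab}=\Gamma(k+\frac12)^2/(k\Gamma(k)^2)$ for Beta$(k,k)$. In the last row $a=b=1$, so the general lower and upper bounds meet.

**Uniform costs.** Here $L$ is half the Brier score of a calibrated model. The weight in Thm. 5.1 has distribution function $2\mathbb E\min(ax,by)=2xy/(x+y)$. Its density is therefore proportional to

$$\frac{\mathrm{FPR}\cdot\mathrm{FNR}}{(\pi_-\mathrm{FPR}+\pi_+\mathrm{FNR})^3}.$$

**Sampled costs.** Thm. 5.1 applies to an empirical ROC curve and an empirical cost set, which is the setting of [20]. With $n$ instances and $n_c$ costs, sorting and binary search evaluate the loss in $O((n+n_c)\log n)$ time. The three synthetic cost distributions in [20] are $U[0.5,1]$, Beta$(2,4)$ and a clipped normal. All are log-concave after the zero-cost atoms at $0$ and $1$ are removed, so the exact formulas apply to them.

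## 7 Conclusion

A fixed weight on ROC space can follow the expected optimal cost within a factor of $2$, and this factor is optimal for every cost distribution. For calibrated models and log-concave costs, we obtained the exact factors for both evaluation and selection.

The results concern worst-case ratios of total cost, and the lower bounds use increasingly accurate models. Two cases are bounded but not determined in general: calibrated models under costs that are not log-concave, and $\operatorname{Sel}(\mathcal K_{\rm all})$.

## A Related Work

**ROC curve and cost.** Besides [8, 20], the closest works are [6, 10]. They identify AUC with an expected cost under threshold rules that need not be optimal. Baranovski [1] characterizes the pair weights on the score scale that give an exact identity for a fixed decision policy. The VOROS [19] is a function of the squared optimal costs. We keep the optimal thresholds of (1) and determine the error of the best weight.

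**Transfer bounds.** Narasimhan and Agarwal [17] transfer ranking regret to classification and probability estimation, relative to the Bayes rule. Chi and Birbil [5] give tight bounds, involving a square root, between a discretized unweighted AUC and integrated net benefit. We optimize over the ranking criterion itself and obtain constant factors relative to the best member of an arbitrary collection. We know of no earlier determination of (OP0) or (OP1).

**Multiobjective optimization.** Definition 3.1 is the complement of a weighted hypervolume indicator [22]. Radial formulas for hypervolume appear in [7]. The factor $2$ between sum and maximum scalarizations is standard; see [9] for a general theory.

**Analytic tools.** Lemma B.2 uses the crossing argument of [13]. Lemma B.3 is a one-dimensional form of the cross-ratio isoperimetric inequality of [12]. Lemma B.4 is an infimum-convolution inequality in the tradition of [3, 16], proved by monotone transport as in [21]. Related transport costs occur in [2, 18]. We prove these three lemmas directly and use one theorem of Borell [4], stated in Sec. B.5.

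## B Proofs

### B.1 Basic Facts

Let $\Delta=\{(x,y)\ge0:x+y=1\}$. We use rectangles $R(u,v)=[0,u)\times[0,v)$ and triangles $T(u,v)=\{x/u+y/v<1\}$. Triangles are concave regions, and

$$\rho_{R(u,v)}=\min\Big(\frac ux,\frac vy\Big),\qquad \rho_{T(u,v)}=\Big(\frac xu+\frac yv\Big)^{-1},\qquad h_{R(u,v)}=h_{T(u,v)}=\min(au,bv).$$

**(F1)** We have $z\in tK$ if and only if $t\rho_K(z)>1$. When $\rho_K(z)$ is finite, $\rho_K(z)z\in S_K$. Moreover, $r_K(\xi)=\min_{S_K}\max(x,ye^{-\xi})$, so $\log r_K$ is $1$-Lipschitz.

**(F2)** For bounded $K$, the function $\rho_K$ is positive, finite and continuous on $\Delta$. Lower semicontinuity follows from openness. Upper semicontinuity follows from monotonicity, because $z'\ge(1-\varepsilon)z$ for all $z'\in\Delta$ near $z$.

**(F3) Truncation.** For concave $K$, let $K^M$ be the complement of the closed convex hull of $S_K\cup\{z\ge0:x+y\ge M\}$. This is a bounded concave region inside $K$, with $h_{K^M}=\min(h_K,Ma,Mb)$. Hence $L(K^M)\uparrow L(K)$.

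**(F4) Polygons.** Let $K$ be bounded and concave. Inscribing a fine polygonal chain in its boundary gives a concave polygonal region $K'$ with $K\subset K'\subset(1+\varepsilon)K$, by (F2). Inequalities between increasing $1$-homogeneous functionals of such $K$ thus need only be checked on polygons.

If the boundary chain of a concave polygonal region $K$ has edges $(u_i,-v_i)$, then

$$S_K=\sum_iS_{T(u_i,v_i)},\qquad L(K)=\sum_i\mathbb E\min(au_i,bv_i),\qquad \rho_K\le\sum_i\rho_{T(u_i,v_i)}.\tag{3}$$

The first identity holds because Minkowski addition merges edges in order of slope. The second follows by minimizing a linear function over the sum. The inequality follows by adding the points $\rho_{T(u_i,v_i)}(z)z$.

### B.2 Proof of Proposition 2.1

**Restatement.** *A weight $\mu=w(dx)\,dy$ can rate a concave region of cost $\Omega(\sqrt\epsilon)$ at least as highly as one of cost at most $\epsilon$.*

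*Proof.* Let $\kappa=\min(\bar x,\bar y)$, $W(u)=\int(1-x/u)_+\,w(dx)$ and $g(t)=W(\kappa t)/t$. For $u,v\le\kappa$ we have $\mu(T(u,v))=vW(u)$. For $0<t<1$, the losses of

$$T(\kappa t,\kappa t/2),\qquad T(\kappa t^2,\kappa),\qquad T(\kappa,\kappa t^2)$$

are therefore $\kappa t^2$ times $g(t)/2$, $g(t^2)$ and $g(1)$.

Suppose $g(t)/2>\max\{g(t^2),g(1)\}$ for all small $t$. Then $g(1)>0$, since $W$ is nondecreasing. Iteration gives $g(t^{2^j})\to0$, which contradicts $g(t^{2^j})>2g(1)$.

So for arbitrarily small $t$, the first triangle has loss no larger than one of the other two. Those two have cost at most $\epsilon=\kappa t^2$. The first has cost $\sqrt{\kappa\epsilon}\;\mathbb E\min(a,b/2)$. $\square$

### B.3 Proof of Theorem 5.1

**Lemma B.1.** *Suppose $L\le\mu\le\alpha L$ on $\mathcal K$. Let $F_N$ be an increasing sequence of finite sums $\sum_i\rho_{K_{N,i}}$. Assume that each $K_{N,i}$ is bounded, that its small dilates lie in $\mathcal K$, and that $\sum_iL(K_{N,i})\le\Lambda$ for every $N$. If $K$ is concave and $\rho_K\le\lim_NF_N$ on $\Delta$, then $L(K)\le\alpha\Lambda$.*

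*Proof.* Let $J$ be a region with $tJ\in\mathcal K$ for $t\le t_0$. For $0<p<1$, (F1) gives

$$\int\rho_J^p\,d\mu=\int_0^\infty\mu(tJ)\,p\,t^{-p-1}dt .$$

Multiply by $1-p$. The range $t\le t_0$ contributes between $pt_0^{1-p}L(J)$ and $\alpha pt_0^{1-p}L(J)$. The range $t>t_0$ contributes at most $(1-p)\mu(Q)t_0^{-p}$. Hence

$$L(J)\le\liminf_{p\uparrow1}\,(1-p)\!\int\rho_J^p\,d\mu\le\limsup_{p\uparrow1}\,(1-p)\!\int\rho_J^p\,d\mu\le\alpha L(J).\tag{4}$$

Fix $M$ and $0<\gamma<1$. The open sets $\{F_N>\gamma\rho_{K^M}\}$ increase and cover the compact set $\Delta$, so one of them equals $\Delta$. For this $N$, homogeneity and the subadditivity of $t^p$ give $\rho_{\gamma K^M}^p\le\sum_i\rho_{K_{N,i}}^p$ everywhere. Integrating and applying (4) yields $\gamma L(K^M)\le\alpha\Lambda$. Let $\gamma\uparrow1$ and $M\to\infty$. $\square$

**Restatement of Theorem 5.1.** *$\operatorname{Dist}(\mathcal K_{\rm all})=2$, attained by $U=(\frac1{2a},\frac1{2b})$.*

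*Proof. Upper bound.* The weight is finite, since $\mu_U(Q)\le\bar x\,\mathbb E[1/U_1]$. Because $\rho_K(U)U\in S_K$,

$$aU_1+bU_2=1\quad\Longrightarrow\quad h_K(a,b)\le\rho_K(U).\tag{5}$$

If $z\in S_K$ attains $h=h_K(a,b)$, then $2hU=(h/a,h/b)\ge z$. So $2hU\in S_K$ and $\rho_K(U)\le2h$. Taking expectations gives $L\le\mu_U\le2L$.

*Lower bound.* Suppose $L\le\mu\le\alpha L$. The concave region $H=\{xy<1\}$ has $\rho_H=(xy)^{-1/2}$ and $L(H)=2\mathbb E\sqrt{ab}\in(0,2]$. For $R_t=R(e^t,e^{-t})$, direct integration gives

$$\int_{\mathbb R}\rho_{R_t}\,dt=2\rho_H,\qquad \int_{\mathbb R}L(R_t)\,dt=L(H).\tag{6}$$

The logarithms of both integrands are $1$-Lipschitz in $t$. Hence, for $\delta>0$,

$$\sum_{j\in\mathbb Z}\rho_{\delta R_{j\delta}}\ge2e^{-\delta}\rho_H,\qquad \sum_{j\in\mathbb Z}L(\delta R_{j\delta})\le e^\delta L(H).$$

Apply Lemma B.1 to the partial sums and $K=2e^{-\delta}H$. This gives $\alpha\ge2e^{-2\delta}$. Let $\delta\to0$. $\square$

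### B.4 Proof of Theorem 5.2

**Lemma B.2.** *If $c$ has a log-concave density $f_c$, then $\mathbb E\min(au,bv)\ge uv/(u+v)$ for all $u,v>0$.*

*Proof.* Let $m=\mathbb Ec$ and let $E_1,E_2$ be independent standard exponential variables. The substitution $(E_1,E_2)=t\,(a(c),b(c))$ has Jacobian $t/(m(1-m))$. For every nonnegative $1$-homogeneous $g$, it gives

$$\mathbb Eg(E_1,E_2)=\int_0^1g(a,b)\,q(c)\,dc,\qquad q(c)=\frac{2}{m(1-m)(a+b)^3}.$$

In particular $\int aq=\int bq=1$. So $f_c-q$ integrates every affine function of $c$ to zero.

Since $\log q$ is convex, $\{f_c>q\}$ is an interval. If it has length zero, then $f_c=q$ almost everywhere and the claim holds with equality. Otherwise, let $\ell$ be the affine function that agrees with the concave function $c\mapsto\min(au,bv)$ at the two endpoints. Then $(\min(au,bv)-\ell)(f_c-q)\ge0$ on $(0,1)$. Integrating gives

$$\mathbb E\min(au,bv)\ge\mathbb E\min(uE_1,vE_2)=\frac{uv}{u+v}.\qquad\square$$

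**Restatement of Theorem 5.2.** *With $\beta=1+\mathbb E\sqrt{ab}$, we have $\max\{\pi/2,\beta\}\le\operatorname{Dist}(\mathcal K_{\rm cv})\le2$. The value is $\beta$ for log-concave costs.*

*Proof. The bound $\pi/2$.* Replace the rectangles in (6) by $T(e^t,e^{-t})$. Their costs are unchanged, and

$$\int_{\mathbb R}\frac{dt}{xe^{-t}+ye^t}=\frac\pi2\,\rho_H .$$

The same discretization gives $\alpha\ge\pi/2$.

*The bound $\beta$.* The region $K=\{1/x+1/y>1\}$ is concave and has $\rho_K=1/x+1/y$. By Cauchy–Schwarz, $h_K=(\sqrt a+\sqrt b)^2$, so $L(K)=2\beta$. The sums $\rho_{T(1,N)}+\rho_{T(N,1)}$ increase to $\rho_K$, and each triangle has cost at most $1$. Lemma B.1 gives $2\beta\le2\alpha$.

*Upper bounds.* The bound $2$ follows from Thm. 5.1. Now assume log-concavity and take $U=\big(\frac1{a+\sqrt{ab}},\frac1{b+\sqrt{ab}}\big)$. The weight is finite and $aU_1+bU_2=1$, so $L\le\mu_U$ by (5).

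The function $P(u,v)=uv/(u+v)$ is concave and $1$-homogeneous. Jensen's inequality and Lemma B.2 give

$$\mathbb E\rho_{T(u,v)}(U)=\mathbb EP\big(u(a+\sqrt{ab}),\,v(b+\sqrt{ab})\big)\le\beta P(u,v)\le\beta L(T(u,v)).$$

By (3) and (F4), $\mathbb E\rho_K(U)\le\beta L(K)$ for every bounded concave $K$. $\square$

### B.5 Proof of Proposition 5.4

Write $\operatorname{logit}t=\log\frac t{1-t}$. Let $Z$ be standard logistic, that is, the logit of a uniform variable on $(0,1)$. It has mean $0$ and variance $\pi^2/3$.

**Lemma B.3.** *If $X\in(0,1)$ has a log-concave density $\nu$, then $\operatorname{logit}X$ has the law of $\psi(Z)$ for an increasing $1$-Lipschitz function $\psi$.*

*Proof.* Let $F$ be the distribution function and $t$ an interior point of the support. Choose $\lambda$ with $\nu(u)\le\nu(t)e^{\lambda(u-t)}$ for all $u$. Integrating this bound over $(0,t)$ and over $(t,1)$ gives

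$$\frac{\nu(t)}{F(t)}+\frac{\nu(t)}{1-F(t)}\ge\frac\lambda{1-e^{-\lambda t}}+\frac\lambda{e^{\lambda(1-t)}-1}=\frac\lambda2\Big(\coth\frac{\lambda t}2+\coth\frac{\lambda(1-t)}2\Big)\ge\frac1t+\frac1{1-t},$$

with the limiting interpretation at $\lambda=0$. Thus $(\operatorname{logit}F(t))'\ge(\operatorname{logit}t)'$. Take $\psi$ to be the inverse of the map $\operatorname{logit}t\mapsto\operatorname{logit}F(t)$. $\square$

For $0<\theta<1$, put $d(u)=\log(\theta e^u+1-\theta)-\theta u$. This function is convex, with minimum $d(0)=0$.

**Lemma B.4.** *Let $f,g$ be continuous, with $g$ bounded above and $\mathbb E|f(Z)|<\infty$. If $g(z)\le f(z')+d(z-z')$ for all $z,z'\in\mathbb R$, then $\log\mathbb Ee^{g(Z)}\le\mathbb Ef(Z)$.*

*Proof.* Subtract a constant from both functions so that $\mathbb Ee^{g(Z)}=1$. Then

$$t(u)=\int_0^ue^{g(\operatorname{logit}v)}dv$$

is an increasing $C^1$ bijection of $(0,1)$ with bounded derivative. Put

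$$A=\frac{1-t}{1-u},\qquad B=\frac tu,\qquad w=\theta A+(1-\theta)B .$$

The hypothesis at $z=\operatorname{logit}u$ and $z'=\operatorname{logit}t(u)$ reads

$$f(\operatorname{logit}t)\ge\log(t'/w)+\theta\log A+(1-\theta)\log B .$$

Multiply by $t'$ and use $t'\log(t'/w)\ge t'-w$:

$$\begin{aligned}
t'f(\operatorname{logit}t)&\ge\theta\big[t'(1+\log A)-A\big]+(1-\theta)\big[t'(1+\log B)-B\big]\\
&=\frac d{du}\Big[(1-\theta)\,uB\log B-\theta(1-u)A\log A\Big].
\end{aligned}$$

Both $A$ and $B$ are bounded. Also $A\to1$ as $u\to0$, and $B\to1$ as $u\to1$. The last bracket therefore vanishes at both endpoints, and integration gives $\mathbb Ef(Z)\ge0$. $\square$

The next lemma uses **Borell's theorem** [4]: *Let $V$ be positive and convex on an open convex set $\Omega\subset\mathbb R^n$, and let $\mathfrak m$ have density $V^{-n}$. Then $\mathfrak m(\lambda A+(1-\lambda)B)\ge\min\{\mathfrak m(A),\mathfrak m(B)\}$ for all nonempty compact $A,B\subset\Omega$ and $0<\lambda<1$.*

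**Lemma B.5.** *For $S=S_K$, with $K$ any region, put $\Phi(S)=\exp\mathbb E\log r_K(Z)$. Then $\Phi(S_1+S_2)\le\Phi(S_1)+\Phi(S_2)$.*

*Proof.* A sum of closed subsets of $\mathbb R_+^2$ is closed, so $S_1+S_2$ is again the complement of a region.

Let $d\mathfrak m=(x+y)^{-2}dx\,dy$ on $\{x+y>0\}$. In the coordinates $(x,y)=R(1-t,t)$, this measure is $dR\,dt/R$. The set $S$ is given by $R\ge R_S(t):=r_K(\operatorname{logit}t)/(1-t)$. By (F1), $\log R_S$ is integrable, with integral $\log\Phi(S)+1$. Dominated convergence gives

$$\mathfrak m(S\cap\{x+y\le N\})=\int_0^1(\log N-\log R_S)_+\,dt=\log N-1-\log\Phi(S)+o(1)\tag{7}$$

as $N\to\infty$.

Let $\phi_i=\Phi(S_i)$. The set $S=(S_1+S_2)/(\phi_1+\phi_2)$ is a convex combination of the sets $S_i/\phi_i$, both of which have $\Phi=1$. Its truncation at $x+y\le N$ contains the same convex combination of their truncations. Borell's theorem and (7) give $\Phi(S)\le1$. $\square$

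**Restatement of Proposition 5.4.** *For log-concave costs, $C$ has a unique maximizer, and $G\le L\le C^*G$ on bounded concave regions.*

*Proof. Step 1: the choice of $\theta$.* For every $\theta$, the density of $c$ under $\mathbb E_\theta$ is proportional to $(1-c)^\theta c^{1-\theta}f_c(c)$, so it is log-concave. The variable $\xi$ in (2) is $\operatorname{logit}(1-c)$ plus a constant. By Lemma B.3, we may write $\xi=\psi(Z)$ with $\psi$ increasing and $1$-Lipschitz.

Since $\partial_\theta\log k_\theta=\xi$, differentiation gives

$$(\log C)'=\mathbb E_\theta\xi,\qquad (\log C)''=\operatorname{Var}_\theta\xi-\frac1{\theta(1-\theta)}\le\frac{\pi^2}3-4<0 .$$

The tilted densities are uniformly bounded, so $\mathbb E_\theta\xi=\log\frac{1-\theta}\theta+O(1)$. Hence $C$ has a unique maximizer in $(0,1)$. Fix this $\theta$. Then $\mathbb E\psi(Z)=0$.

*Step 2: $L\le C^*G$.* We have $(a,b)=k_\theta\,\big(\theta e^{(1-\theta)\xi},(1-\theta)e^{-\theta\xi}\big)$. Define

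$$g_0(u)=\log h_K\big(\theta e^{(1-\theta)u},(1-\theta)e^{-\theta u}\big),\qquad f_0(v)=\log r_K(v)+(1-\theta)v .$$

Then $L(K)=C^*\,\mathbb Ee^{g_0(\psi(Z))}$ and $\log G(K)=\mathbb Ef_0(\psi(Z))$.

Evaluating the cost at the point $r_K(v)(1,e^v)\in S_K$ gives

$$g_0(u)\le f_0(v)+d(u-v).$$

At that point $e^{f_0(v)}=x^\theta y^{1-\theta}$, which is bounded because $K$ is bounded. Taking $u=v$ shows that $g_0$ is bounded above.

Since $\psi$ is increasing and $1$-Lipschitz, $d(\psi(z)-\psi(z'))\le d(z-z')$. Lemma B.4 thus applies to $f_0\circ\psi$ and $g_0\circ\psi$, and gives $L(K)\le C^*G(K)$.

*Step 3: $G\le L$.* By (F4), we may assume that $K$ is a polygon with decomposition (3). Put

$$w_i=\frac{u_iv_i}{u_i+v_i},\qquad \theta_i=\frac{v_i}{u_i+v_i},\qquad H_i=\{x^{\theta_i}y^{1-\theta_i}\ge w_i\}.$$

Since $S_{T(u_i,v_i)}=\{\theta_ix+(1-\theta_i)y\ge w_i\}$, the AM–GM inequality gives $H_i\subset S_{T(u_i,v_i)}$. Let $J$ be the region with $S_J=\sum_iH_i$. Then $K\subset J$, so $r_K\le r_J$.

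The function $\chi=\log r_J$ is convex. Indeed, $\chi(u)$ is the infimum of the jointly convex function

$$\max\Big\{\log\sum_ie^{X_i},\ \log\sum_ie^{Y_i}-u\Big\}$$

under the linear constraints $\theta_iX_i+(1-\theta_i)Y_i\ge\log w_i$.

Its right derivative $\chi'$ is bounded, by (F1). Both $\chi'(\psi(Z))$ and $Z-\psi(Z)$ are nondecreasing in $Z$, so their covariance is nonnegative. The second has mean zero. Therefore

$$\mathbb E\chi(Z)-\mathbb E\chi(\psi(Z))\ge\mathbb E\big[\chi'(\psi(Z))(Z-\psi(Z))\big]\ge0 .$$

This proves $G(K)\le\Phi(S_J)$.

The ray of direction $(1,e^u)$ enters $H_i$ at $x=w_ie^{-(1-\theta_i)u}$, so $\Phi(H_i)=w_i$. Lemma B.5, Lemma B.2 and (3) now give

$$G(K)\le\Phi\Big(\sum_iH_i\Big)\le\sum_iw_i\le\sum_i\mathbb E\min(au_i,bv_i)=L(K).\qquad\square$$

### B.6 Proof of Theorem 5.3

**Lemma B.6.** *Let $K,K_1,K_2$ be bounded regions with $\rho_K\le\rho_{K_1}^\theta\rho_{K_2}^{1-\theta}$. For every weight $\mu$ and every $t_0>0$, some $t\in(0,t_0]$ satisfies $\mu(tK)\le\max_i\mu(tK_i)$.*

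*Proof.* Put $D(t)=\mu(tK)-\theta\mu(tK_1)-(1-\theta)\mu(tK_2)$. An atom at the origin cancels in $D$. With $\log_+=\max(\log,0)$, define

$$I(t)=\int_{z\ne0}\big[\log_+(t\rho_K)-\theta\log_+(t\rho_{K_1})-(1-\theta)\log_+(t\rho_{K_2})\big]\,d\mu .$$

The integrand is nonpositive, by convexity of the positive part. It is bounded uniformly in $t$ and $z$, because (F2) bounds the ratios of the three radial functions. It tends to zero pointwise as $t\to0$. Thus $I\le0$ and $I(t)\to0$ as $t\to0$.

By (F1) and Fubini's theorem,

$$\int_\delta^{t_0}D(t)\,\frac{dt}t=I(t_0)-I(\delta)\ \longrightarrow\ I(t_0)\le0\qquad(\delta\to0).$$

So $D$ cannot be positive throughout $(0,t_0]$. $\square$

**Restatement of Theorem 5.3.** *Always $C^*\le\operatorname{Sel}(\mathcal K_{\rm cv})\le\operatorname{Sel}(\mathcal K_{\rm all})\le2$. The first inequality is an equality for log-concave costs, and $C^*=2\mathbb E\sqrt{ab}$ if they are also symmetric.*

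*Proof. Lower bound.* Fix any $\theta\in(0,1)$. The concave region $J=\{x^\theta y^{1-\theta}<1\}$ has $\rho_J=x^{-\theta}y^{-(1-\theta)}$. By AM–GM, $h_J=k_\theta$, so $L(J)=C(\theta)$.

The functions $\rho_{T(1,N)}^\theta\rho_{T(N,1)}^{1-\theta}$ increase to $\rho_J$. Fix $M$ and $0<\gamma<1$. By the compactness argument in Lemma B.1, these functions dominate $\rho_{\gamma J^M}$ for large $N$.

Apply Lemma B.6 to $\gamma J^M$, $T(1,N)$ and $T(N,1)$, with $t_0$ so small that all three dilates lie in $Q$. For every weight, we obtain a concave region of cost $t\gamma L(J^M)$ whose loss is no larger than that of a triangle of cost at most $t$. Letting $\gamma\uparrow1$ and $M\to\infty$ gives $\operatorname{Sel}(\mathcal K_{\rm cv})\ge C(\theta)$.

*Upper bounds.* The middle inequality follows from $\mathcal K_{\rm cv}\subset\mathcal K_{\rm all}$, and the bound $2$ follows from Thm. 5.1. For log-concave costs, let $\theta$ be the maximizer. For $0<p<1$, define

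$$\mu_p(A)=\mathbb E_\theta\int_0^\infty\mathbb I\big[t(1,e^\xi)\in A\cap Q\big]\,p\,t^{p-1}dt .$$

This weight has total mass at most $\bar x^p$. For $K\in\mathcal K_{\rm cv}$, we have $\mu_p(K)=\mathbb Ee^{p\varphi(Z)}$, where $\varphi=\log r_K\circ\psi$ is $1$-Lipschitz.

Let $Z'$ be an independent copy of $Z$. Jensen's inequality and symmetry give

$$1\le\frac{\mu_p(K)}{G(K)^p}\le\mathbb E\cosh\big(p(\varphi(Z)-\varphi(Z'))\big)\le\mathbb E\cosh\big(p(Z-Z')\big)=\Big(\frac{\pi p}{\sin\pi p}\Big)^2 .$$

If $K,K'\in\mathcal K_{\rm cv}$ and $\mu_p(K)\le\mu_p(K')$, then Prop. 5.4 yields

$$L(K)\le C^*G(K)\le C^*\mu_p(K')^{1/p}\le C^*\Big(\frac{\pi p}{\sin\pi p}\Big)^{2/p}L(K').$$

The extra factor is $1+O(p)$, so $\operatorname{Sel}(\mathcal K_{\rm cv})\le C^*$.

Finally, a symmetric density gives $C(\theta)=C(1-\theta)$. The unique maximizer is then $1/2$, and $C^*=2\mathbb E\sqrt{ab}$. $\square$
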